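\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}

\title{On the Feedback Sum Capacity of Weak Gaussian Interference Channels with Generic Frequency-Selective Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $K$-user real Gaussian interference channel with intersymbol interference, where each transmitter has noiseless feedback from its own receiver. We determine the exact sum capacity when the direct links satisfy a regularity condition and the cross links are sufficiently weak. It is achieved by a linear code of Schalkwijk--Kailath type in which each receiver decodes only its own message. The converse covers all codes. The threshold on the total cross gain, which we do not compute, depends on the direct links but not on $K$. The same holds for weighted sum rates with weights bounded away from zero. Regular links form an open dense set of impulse responses. They include every nonconstant, stable, minimum-phase first-order link, but no memoryless link. For the memoryless symmetric two-user channel with fixed power $P$ and cross gain $a\to0$, a separate converse shows that the symmetric feedback capacity is
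\[
\frac12\log(1+P)+\frac{a^2P^2(2-P)}{2(1+P)(2+P)}+O(|a|^3),
\]
and a first-order linear code attains this expansion.
\end{abstract}

\begin{IEEEkeywords}
Gaussian Interference Channel, Feedback, Sum Capacity, Schalkwijk--Kailath Code, Dependence Balance.
\end{IEEEkeywords}

\section{Introduction}

The feedback capacity of the Gaussian interference channel is known mostly through approximations. Kramer \cite{Kr02} adapted the linear code of Schalkwijk and Kailath \cite{SK} to this channel. He proved it optimal for the symmetric channels on the single curve $\mathrm{INR}=\mathrm{SNR}-\sqrt{2\,\mathrm{SNR}}$; see \cite{Kr04} and \cite[Remark 5]{ST}. Gastpar and Kramer \cite{GK} gave a dependence balance outer bound. Suh and Tse \cite{ST} found the two-user capacity region to within two bits, and further high-SNR or constant-gap results appear in \cite{MTP}, \cite{GLSW}. Truong and Yamamoto \cite{TY}, \cite{TY2} optimized Kramer's recursion. They suggested that such codes, in which a receiver tracks only its own message, can be optimal, but gave no matching converse. To our knowledge, the exact feedback sum capacity has not been known on any open set of scalar Gaussian interference channels, with or without memory.

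Two neighboring problems do have exact answers. Without feedback, treating sufficiently weak interference as noise achieves the two-user sum capacity \cite{SKC}, \cite{MK}, \cite{AV}. With feedback and a single user, Kim \cite{Kim} characterized the capacity under stationary Gaussian noise. The proof that linear feedback filters alone suffice there was completed by Fay and Sabag \cite{FS} and by Su, Xu and Han \cite{SXH}.

In this paper, we prove a feedback counterpart of the weak interference theorem. Let user $k$ have direct link $d_k$, and let it feed its past interference-plus-noise through a filter $F_k$. If the direct links are regular and the cross links are weak enough, then
\[
C_{\rm sum}=\max_{F_1,\dots,F_K}\ \sum_{k=1}^K\int_{-\pi}^{\pi}\log\left|1+d_k(e^{i\omega})F_k(e^{i\omega})\right|\frac{d\omega}{2\pi},
\]
where the maximum is over strictly causal filters whose closed loop is stable and meets the power constraints (Theorem 2). Regular links are open and dense (Theorem 3), so this settles the sum capacity on an open set of channels. The main tool is a new outer bound (Theorem 1), which certifies that a given linear code cannot be beaten by any nonlinear one. Memoryless links are not regular, and we do not obtain the exact capacity of the channel of \cite{TY}. For that channel we find the symmetric capacity to second order in the cross gain, at every fixed SNR (Theorem 4).

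\section{Channel Model}

There are $K$ transmitter--receiver pairs. At time $i=0,1,\dots$, receiver $k$ observes
\[
Y_{k,i}=\sum_{l\ge0}d_{k,l}X_{k,i-l}+S_{k,i},\qquad
S_{k,i}=\sum_{j\ne k}\sum_{l\ge0}A_{kj,l}X_{j,i-l}+Z_{k,i}.
\]
The $Z_{k,i}$ are independent $\mathcal N(0,1)$ variables, the impulse responses are real and absolutely summable, and the inputs are zero before time $0$. The messages $\Theta_1,\dots,\Theta_K$ are uniform and independent of each other and of the noise. The input $X_{k,i}$ is a function of $\Theta_k$ and $Y_{k,0},\dots,Y_{k,i-1}$. Given $\Theta_k$, either of the sequences $Y_k$ and $S_k$ therefore causally determines the other, and also $X_k$.

A tuple $(R_1,\dots,R_K)$ is \emph{achievable} if there are codes of length $n$ with $e^{nR_k+o(n)}$ messages for user $k$ such that receiver $k$ recovers $\Theta_k$ from $Y_k$ with vanishing error probability, and
\[
\limsup_{n\to\infty}\frac1n\sum_{i<n}\E X_{k,i}^2\le1,\qquad k=1,\dots,K.
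\]
Other powers are absorbed into the links. The achievable set is closed. For weights $\mu_k\in(0,1]$, let $C(\mu)$ be the maximum of $\sum_k\mu_kR_k$ over this set. The sum capacity is $C(1,\dots,1)$.

\emph{Notations:} Logarithms are natural. A \emph{filter} is a series $f(z)=\sum_{l\in\mathbb Z}f_lz^l$ with real coefficients and $\|f\|:=\sum_l|f_l|<\infty$, where $z$ is the unit delay. It is \emph{causal} if $f_l=0$ for $l<0$, and \emph{strictly causal} if also $f_0=0$. We write $[f]_+=\sum_{l>0}f_lz^l$. The mean over the unit circle $\mathbb T$ is $\av{\cdot}$, and $*$ is the conjugate transpose on $\mathbb T$. By Wiener's lemma, $1/f$ is a filter whenever $f$ has no zero on $\mathbb T$. For a matrix of filters put
\[
\|M\|=\max\Big\{\max_k\sum_j\|M_{kj}\|,\ \max_j\sum_k\|M_{kj}\|\Big\}.
\]
This norm is submultiplicative, is invariant under $*$, and bounds the operator norm of $M(z)$ on $\mathbb T$. For a set $B$ of users, $\Pi_B$ is the diagonal projection onto $B$. With $D=\diag(d_k)$ and $A_{kk}=0$, the channel reads
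\[
Y=DX+S,\qquad S=AX+Z.
\]

\section{A Linear Coding Scheme}

Let $F=\diag(F_k)$ be strictly causal. We call $F$ \emph{admissible} if $L:=(I-AF)^{-1}$ exists as a matrix of causal filters and no $\phi_k:=1+d_kF_k$ vanishes on $\mathbb T$. Then $G:=I+FLA$ is the inverse of $I-FA$, and $GF=FL$. Define
\[
r_k(F)=\av{\log|\phi_k|},\qquad p_k(F)=\av{(FLL^*F^*)_{kk}}.
\]
The following scheme places the message at the zeros of $\phi_k$. It is a form of the Schalkwijk--Kailath code; compare \cite{Elia}, \cite{Kim}, \cite{GLSW}.

\subsection{Encoding}
\begin{itemize}
\item The function $\phi_k$ has a finite number $m_k$ of zeros in the unit disc, counted with multiplicity. For a real polynomial $v$ of degree less than $m_k$, list the derivatives $(d_kv)^{(l)}(\zeta)$, where $\zeta$ is such a zero and $l$ is less than its multiplicity. From each conjugate pair keep one zero, and list real and imaginary parts. This gives $m_k$ real coordinates. Since $d_k(\zeta)\ne0$ at each zero, they define a linear bijection onto $\mathbb R^{m_k}$.
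\item Fix a small $\delta>0$. For each coordinate belonging to $\zeta$, the message selects one of $\lfloor|\zeta|^{-n}e^{-\delta n}\rfloor$ points spread evenly over $(0,1)$. This determines a polynomial $v_k$.
\item Transmitter $k$ sends $X_k=F_kS_k+v_k$, with $v_k$ read as its coefficient sequence.
\end{itemize}

\subsection{Decoding}
Receiver $k$ evaluates the same derivatives of $\sum_{i<n}Y_{k,i}z^i$ at the same zeros, and rounds each coordinate to the nearest message point.

\medskip
{\bf Lemma 1:} If $F$ is admissible and $p_k(F)\le1$ for all $k$, then $(r_1(F),\dots,r_K(F))$ is achievable.

\begin{IEEEproof}
Solving the loop gives $S=L(Z+Av)$ and $X=FLZ+Gv$. The energy of $Gv$ is bounded uniformly in $n$, so user $k$ has average power at most $p_k(F)+O(1/n)$.

For the analysis, let the scheme run forever. Given the messages, the $Y_{k,i}$ are jointly Gaussian with uniformly bounded means and variances. The power series identity $Y_k=\phi_kS_k+d_kv_k$ holds almost surely in the open disc. Hence $Y_k^{(l)}(\zeta)=(d_kv_k)^{(l)}(\zeta)$ for each listed pair $(\zeta,l)$. Truncation at time $n$ causes a Gaussian error with mean and standard deviation $O(n^l|\zeta|^n)$, whereas the message points are spaced at least $|\zeta|^ne^{\delta n}$ apart. The error probability thus decays doubly exponentially. Since $\phi_k(0)=1$, Jensen's formula shows that the rate is $\sum_\zeta\log(1/|\zeta|)-m_k\delta=r_k(F)-m_k\delta$. Let $\delta\to0$.
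\end{IEEEproof}

\section{A New Outer Bound}

Consider any sequence of codes achieving $(R_1,\dots,R_K)$. Append $m=\lceil\sqrt n\,\rceil$ slots in which all inputs are zero, and put $\ell=n+m$. We regard $X,Y,S,Z$ as vectors in $\mathbb R^{K\ell}$, with Euclidean norm $|\cdot|$. For a set $B$ of users let
\[
Y^B=S+\Pi_BDX .
\]
Thus $Y^B_k=Y_k$ for $k\in B$, and $Y^B_k=S_k$ otherwise. The first lemma applies the genie argument of \cite{ST} to two groups of users.

\medskip
{\bf Lemma 2:} Let $B,J$ be sets of users and $Q$ an invertible $K\ell\times K\ell$ matrix. Let $U$ be a square-integrable random vector that is a function of $(\Theta_{J^c},Y^B_{J^c})$ and has $U_k=0$ for $k\notin J$. Then
\[
n\sum_{k\in B}R_k\le-\log|\det Q|+\tfrac12\left(\E|Q(Y^B+U)|^2-K\ell\right)+o(n).
\]

\begin{IEEEproof}
The messages and the past of $Y^B$ determine the current value of $Y^B-Z$, so $h(Y^B|\Theta)=h(Z)$. By Fano's inequality and the independence of the messages,
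\begin{align*}
n\sum_{k\in B}R_k-o(n)&\le I(\Theta_{J^c};Y^B_{J^c})+I(\Theta_J;Y^B|\Theta_{J^c})\\
&=h(Y^B_{J^c})+h(Y^B_J+U_J\,|\,Y^B_{J^c},\Theta_{J^c})-h(Z)\\
&\le h(Y^B+U)-h(Z).
\end{align*}
Now apply $h(\xi)\le\frac{K\ell}2\log2\pi+\frac12\E|\xi|^2$ to $\xi=Q(Y^B+U)$.
\end{IEEEproof}

Fix weights $\mu_k\in(0,1]$, an admissible $F$, and numbers $\lambda_k>0$. Define
\[
w_k=d_k/\phi_k,\qquad W=\diag(w_k),\qquad\Lambda=\diag(\mu_k\lambda_k),\qquad N=L(FL)^*\Lambda G,
\]
\begin{equation}\label{T}
T_{B,J}=A+(I-AF)\left(\Pi_BW+4\,\Pi_JN\Pi_{J^c}\right).
\end{equation}
Let $\Av$ denote the average when $J$ is a uniformly random set of users and, independently, $B=\{k:\mu_k\ge u\}$ with $u$ uniform on $(0,1)$. Then $\Av\Pi_B=\diag(\mu_k)$, and $\Av4\Pi_JN\Pi_{J^c}$ is the off-diagonal part of $N$. The latter is the usual decoupling identity of probability theory \cite{dG}.

\medskip
{\bf Theorem 1:} Suppose that
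\begin{itemize}
\item[(C1)] $p_k(F)=1$ for all $k$;
\item[(C2)] $\mu_kw_k-N_{kk}$ is causal for all $k$;
\item[(C3)] $\Delta:=G^*\Lambda G-\Av T_{B,J}^*T_{B,J}$ is positive semidefinite on $\mathbb T$.
\end{itemize}
Then $C(\mu)=\sum_k\mu_kr_k(F)$.

\begin{IEEEproof}
Achievability is Lemma 1. For the converse we expand around the linear code. The term linear in the deviation from it will vanish by (C2), and the quadratic term will have the right sign by (C3).

\emph{Step 1: Circulant matrices.} For a matrix of filters $M$, let $M^\circ$ be the $K\ell\times K\ell$ matrix of cyclic convolution with $M$ modulo $\ell$. The map $M\mapsto M^\circ$ preserves products and sends $*$ to the transpose. Moreover, $M^\circ$ is unitarily equivalent to the direct sum of the $M(z)$ over the $\ell$th roots of unity. Write $\xi\approx\xi'$ if $\E|\xi-\xi'|^2=o(n)$. Every vector below has expected energy $O(n)$, so such a replacement changes expected inner products by $o(n)$.

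Let $M$ be causal. Since $X$ is zero in the last $m$ slots, only taps of lag greater than $m$ wrap around, and so $M^\circ X\approx MX$. The inputs up to time $i$ are independent of the noise at time $i$, so $\E[Z^{\sf T}MX]=0$. If $M'$ is strictly causal, then $\tr M'^\circ=\ell\sum_{j\ge1}\tr M'_{j\ell}$. Hence
\begin{equation}\label{causal}
\E[Z^{\sf T}M^\circ X]=o(n),\qquad\E[Z^{\sf T}M'^\circ Z]=o(n).
\end{equation}

\emph{Step 2: The deviation.} Put $V=X-F^\circ S$. Because $F$ is diagonal, $V_k$ is a function of $(\Theta_k,Y^B_k)$ for every $B$. From $S\approx Z+A^\circ X$ we get
\begin{equation}\label{V}
V\approx(I-FA)^\circ X-F^\circ Z,\qquad
X\approx(FL)^\circ Z+G^\circ V,\qquad
(I-AF)^\circ S\approx Z+A^\circ V.
\end{equation}

\emph{Step 3: Rates.} Fix $B,J$ and let $\Phi=I+\Pi_BDF$, so that $Y^B\approx\Phi^\circ S+(\Pi_BD)^\circ V$. Choose
\[
Q=\left((I-AF)\Phi^{-1}\right)^\circ,\qquad U=(4\,\Phi\,\Pi_JN\Pi_{J^c})^\circ V.
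\]
The vector $U$ vanishes outside $J$ and depends only on $V_{J^c}$, so Lemma 2 applies. By \eqref{T} and \eqref{V},
\[
Q(Y^B+U)\approx Z+T_{B,J}^\circ V.
\]
The function $\det(I-AF)$ equals $1$ at $0$ and has the causal inverse $\det L$. It therefore has no zero in the closed disc, and $\av{\log|\det(I-AF)|}=0$. Passing from Riemann sums to integrals gives $-\log|\det Q|=n\sum_{k\in B}r_k(F)+o(n)$. Averaging Lemma 2 over $B$ and $J$, we obtain
\begin{equation}\label{rate}
n\sum_k\mu_k(R_k-r_k(F))\le\E\big[Z^{\sf T}(\Av T_{B,J})^\circ V\big]+\tfrac12\E\big[V^{\sf T}(\Av T_{B,J}^*T_{B,J})^\circ V\big]+o(n).
\end{equation}

\emph{Step 4: Powers.} The power constraints give $\E[X^{\sf T}\Lambda^\circ X]\le n\tr\Lambda+o(n)$. Insert the expression for $X$ from \eqref{V}. By (C1), the part quadratic in $Z$ has mean $n\tr\Lambda+o(n)$. Since $(FL)^*\Lambda G=(I-AF)N$, what remains is
\begin{equation}\label{power}
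\E\big[Z^{\sf T}((I-AF)N)^\circ V\big]+\tfrac12\E\big[V^{\sf T}(G^*\Lambda G)^\circ V\big]\le o(n).
\end{equation}

\emph{Step 5: Cancellation.} The off-diagonal entries of $N$ cancel in
\[
M:=\Av T_{B,J}-(I-AF)N=A+(I-AF)\diag(\mu_kw_k-N_{kk}),
\]
so $M$ is causal by (C2). Then $M(I-FA)$ is causal and $MF$ is strictly causal. By \eqref{causal} and the first relation in \eqref{V}, $\E[Z^{\sf T}M^\circ V]=o(n)$. Combining \eqref{rate} with \eqref{power} now yields
\begin{equation}\label{final}
n\sum_k\mu_k(R_k-r_k(F))\le-\tfrac12\E[V^{\sf T}\Delta^\circ V]+o(n).
\end{equation}
By (C3), the right side is at most $o(n)$.
\end{IEEEproof}

\emph{Remark 1:} With $U=0$ the argument is a full-cooperation bound, and it needs the off-diagonal entries of $N$ to be causal as well. A diagonal $F$ cannot in general arrange that. The shift $U$ uses the locality of the feedback to remove those entries, at a cost quadratic in $V$. For $K=1$, conditions (C1)--(C3) reduce to optimality conditions of the kind found by Kim \cite{Kim}.

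\section{The Capacity under Weak Interference}

A causal filter $d$ is called a \emph{regular link} if there are a strictly causal filter $f$ and a number $\lambda>0$ such that $1+df$ has no zero on $\mathbb T$ and $w=d/(1+df)$ satisfies
\begin{equation}\label{reg}
\av{|f|^2}=1,\qquad w-\lambda f^*\ \text{is causal},\qquad\max_{\mathbb T}|w|^2<\lambda.
\end{equation}
These are the conditions of Theorem 1 for one user, with strict inequality in (C3).

\medskip
{\bf Theorem 2:} Let $\mathcal D$ be a compact set of regular links and let $\mu_0\in(0,1]$. There is $\varepsilon>0$, depending only on $\mathcal D$ and $\mu_0$, with the following property. For every $K$, if each $d_k$ is within distance $\varepsilon$ of $\mathcal D$, if $\|A\|\le\varepsilon$, and if each $\mu_k\in[\mu_0,1]$, then
\begin{equation}\label{cap}
C(\mu)=\max\Big\{\sum_k\mu_k\av{\log|1+d_kF_k|}:\ F\ \text{admissible},\ p_k(F)\le1\ \text{for all }k\Big\}.
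\end{equation}

\begin{IEEEproof}
By Lemma 1 and Theorem 1, it suffices to find $F$ and $\lambda_1,\dots,\lambda_K$ satisfying (C1)--(C3).

\emph{Step 1: One link.} Let $\mathcal B$ be the Banach space of pairs consisting of a strictly causal filter and a real number. The first two conditions in \eqref{reg} say that $(f,\lambda)$ is a zero of the smooth $\mathcal B$-valued map
\[
e_d(f,\lambda)=\big(\lambda f-[w^*]_+,\ \av{|f|^2}-1\big).
\]
Its derivative there is
\[
(g,t)\mapsto\big(\Gamma g+tf,\ 2\av{f^*g}\big),\qquad\Gamma g=\lambda g+[(w^2g)^*]_+ .
\]
The operator $g\mapsto[(w^2g)^*]_+$ has norm at most $\|w^2\|$, and it has finite rank when $w^2$ is replaced by a finite truncation. It is therefore compact. Also,
\[
\av{g^*\Gamma g}\ge\big(\lambda-\max|w|^2\big)\av{|g|^2}.
\]
Thus $\Gamma$ is injective, and it is invertible by the Fredholm alternative. The same inequality gives $\av{f^*\Gamma^{-1}f}>0$, so the derivative of $e_d$ is invertible.

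By the implicit function theorem, $(f,\lambda)$ extends continuously to all nearby links, and the strict inequality in \eqref{reg} persists. In particular, the regular links form an open set. Cover $\mathcal D$ by finitely many small neighborhoods of this kind. Each $d$ close enough to $\mathcal D$ then has a solution of \eqref{reg} for which
\[
\|d\|,\quad\|f\|,\quad\|(1+df)^{-1}\|,\quad\lambda,\quad(\lambda-\max|w|^2)^{-1},\quad\|e_d'(f,\lambda)^{-1}\|
\]
are bounded by a constant depending only on $\mathcal D$.

\emph{Step 2: Conditions (C1) and (C2).} From now on, constants depend only on $\mathcal D$ and $\mu_0$. Give $\mathcal B^K$ the maximum norm and write $x=(F_k,\lambda_k)_k$. Let $e(x)=(e_{d_k}(F_k,\lambda_k))_k$, and let $x_0$ be the zero of $e$ supplied by Step 1. Conditions (C1) and (C2) are equivalent to $e(x)+b(x)=0$, where
\[
b_k(x)=\Big(\mu_k^{-1}\big[(N-F^*\Lambda)_{kk}^*\big]_+,\ \av{(F(LL^*-I)F^*)_{kk}}\Big).
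\]
Restrict $x$ to a small fixed ball around $x_0$, and let $\|A\|$ be small. Then $F$ is admissible and the second derivative of $e$ is bounded. The Neumann series show that $L-I$, $G-I$ and $N-F^*\Lambda$ have norms and Lipschitz constants $O(\|A\|)$. The same is therefore true of $b$. These bounds do not involve $K$, because our matrix norm is submultiplicative and equals the largest entry norm on diagonal matrices.

Consequently, for some constant $c$, the map
\[
x\mapsto x-e'(x_0)^{-1}\big(e(x)+b(x)\big)
\]
moves $x_0$ by at most $c\|A\|$ and has Lipschitz constant at most $c(\delta+\|A\|)$ on the ball of small radius $\delta$ around $x_0$. Take $\delta=2c\|A\|$. For small $\|A\|$ the map is a contraction of this ball into itself. Its fixed point satisfies (C1) and (C2).

\emph{Step 3: Condition (C3).} The matrix $F^*\Lambda$ is diagonal, so $\|\Pi_JN\Pi_{J^c}\|=O(\|A\|)$ for every $J$. Hence $T_{B,J}=\Pi_BW+O(\|A\|)$, and
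\[
\Delta=\diag\big(\mu_k(\lambda_k-|w_k|^2)\big)+O(\|A\|).
\]
At $x_0$ the entries of this diagonal matrix are bounded below by a positive constant, and the fixed point is within $O(\|A\|)$ of $x_0$. So $\Delta$ is positive definite on $\mathbb T$ if $\varepsilon$ is small enough.
\end{IEEEproof}

The iteration in Step 2 converges geometrically to an optimal filter, so \eqref{cap} can be evaluated without a global search.

\medskip
{\bf Corollary 1:} Under the hypotheses of Theorem 2, with $\varepsilon$ and $F$ as in its proof, every sequence of codes attaining $C(\mu)$ is asymptotically linear: $\E|X-F^\circ S|^2=o(n)$. Moreover, $C(\mu)$ is strictly larger than its value without feedback.

\begin{IEEEproof}
The first claim follows from \eqref{final}, since $\Delta$ is positive definite on $\mathbb T$. Without feedback, $X$ is independent of $Z$, so \eqref{V} gives $\E|V|^2\ge n\sum_k\av{|F_k|^2}-o(n)$. A sequence of codes attaining the no-feedback maximum therefore cannot attain $C(\mu)$.
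\end{IEEEproof}

\emph{Remark 2:} Feedback does not increase the capacity of a memoryless single-user channel. By Corollary 1 with $K=1$, no constant link is regular. The next theorem shows that this is the exceptional case.

\medskip
{\bf Theorem 3:} The regular links are open and dense in the space of causal filters. They include
\begin{equation}\label{arma}
d(z)=\gamma\,\frac{1+\beta z}{1+\alpha z},\qquad\gamma\ne0,\quad\alpha,\beta\in(-1,1),\quad\alpha\ne\beta.
\end{equation}

\begin{IEEEproof}
Openness was shown in the proof of Theorem 2. Steps 1--3 prove density, and Step 4 treats \eqref{arma}.

\emph{Step 1: Making the inequality strict.} Suppose that $(d,f,\lambda)$ satisfies \eqref{reg} with $\le$ in place of $<$. For $\tau<1$ close to $1$, the filter
\[
d_\tau=\frac{\tau d}{1+(1-\tau)df}
\]
is causal, $1+d_\tau f$ has no zero on $\mathbb T$, and $d_\tau/(1+d_\tau f)=\tau w$. Since $|\tau w|^2<\tau\lambda$, the pair $(f,\tau\lambda)$ shows that $d_\tau$ is regular. Also $d_\tau\to d$ as $\tau\to1$. It is thus enough to solve the non-strict version of \eqref{reg} on a dense set.

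\emph{Step 2: A dense set of rational links.} This step is a variant of single-user results in \cite{FS} and \cite[Proposition 2.3]{SXH}. We include a proof because our links need not be minimum phase. We use the inner--outer factorization in the Hardy spaces $H^p$, and the fact that a nonzero $H^2$ function is nonzero almost everywhere on $\mathbb T$ \cite{Duren}. All Fourier coefficients are real.

Consider $d=b/\eta$, where $b$ is a finite Blaschke product and $\eta$ is a polynomial of degree $m>\deg b$ with no zero in the closed disc. Such links are dense. Indeed, polynomials without zeros on $\mathbb T$ are dense, and each is $b$ times a polynomial without zeros in the closed disc. The reciprocal of the latter is approximated by its Taylor polynomials, whose degree can be raised by adding a small term.

Let $\theta=zb$ and $\mathcal H=\theta H^2$. Substitute $\psi=\eta+bf$, so that $\psi\in\eta+\mathcal H$ and $w=b/\psi$. The non-strict version of \eqref{reg} becomes
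\begin{equation}\label{psi}
\av{|\psi-\eta|^2}=1,\qquad\lambda(\psi-\eta)-1/\psi^*\perp\mathcal H,\qquad\lambda|\psi|^2\ge1.
\end{equation}
We first meet the last two conditions for any given $\lambda>0$. For $u\in\mathbb C$ let
\[
\rho_\lambda(u)=\min_{s\ge|u|^2}(\lambda s-\log s).
\]
This function is convex and grows quadratically. Its gradient is $2\kappa(u)u$, where $\kappa(u)=\max\{\lambda-|u|^{-2},0\}$. The functional $\mathcal J_\lambda(\psi)=\av{\rho_\lambda(\psi)-2\lambda\re(\psi\eta^*)}$ is continuous, convex and coercive on $\eta+\mathcal H$. It has a minimizer $\psi$, and $q=\kappa(\psi)\psi$ satisfies $q-\lambda\eta\perp\mathcal H$. Equivalently, $\theta(q^*-\lambda\eta^*)\in zH^2$.

Since $m\ge\deg\theta$, the rational function $\theta\eta^*$ does not vanish at $0$, so it is not in $zH^2$. Hence $q\ne0$. Then $z^m\theta q^*$ is a nonzero element of $H^2$, and so $q\ne0$ almost everywhere. This means that $\lambda|\psi|^2>1$ almost everywhere and $q=\lambda\psi-1/\psi^*$. The last two conditions in \eqref{psi} follow.

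Next we show that $\psi$ is rational. Put $t=\lambda|\psi|^2-1$, so that
\[
z^m\theta t=\psi\cdot z^m\theta q^*\in H^1 .
\]
Write $\theta=z^{\deg\theta}p^*/p$ with $p$ a polynomial without zeros in the closed disc; any sign in $b$ can be moved into $\eta$. Multiplying by $p^2$ shows that the real function $|p|^2t$ has no Fourier coefficients below $-m-\deg\theta$. It is thus a trigonometric polynomial. The displayed product is therefore rational, so the inner factor of $\psi$ is a finite Blaschke product. Also $|p\psi|^2=|p|^2(1+t)/\lambda$ is a positive trigonometric polynomial, so the outer factor of $\psi$ is rational by the Fej\'er--Riesz theorem. Hence $f=(\psi-\eta)/b$ is a rational element of $zH^2$, and so a strictly causal filter. By continuity, $\lambda|\psi|^2\ge1$ on all of $\mathbb T$.

\emph{Step 3: Meeting the power constraint.} Let $\delta(u,v)\ge0$ be the excess of $\rho_\lambda(u)$ over the tangent plane at $v$. For every $\psi'\in\eta+\mathcal H$ we have $\mathcal J_\lambda(\psi')-\mathcal J_\lambda(\psi)=\av{\delta(\psi',\psi)}$. When $\lambda|v|^2>1$, the convex function $\delta(\cdot,v)$ vanishes only at $v$. Moreover, $|u|^2\le c(\delta(u,v)+|v|^2+1)$ for a constant $c=c(\lambda)$. Every minimizing sequence therefore converges to $\psi$ in measure and has uniformly integrable squares, so it converges in $L^2$. In particular, the minimizer $\psi_\lambda$ is unique.

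By \eqref{psi}, $\lambda(\psi_\lambda-\eta)$ is the projection of $1/\psi_\lambda^*$ onto $\mathcal H$, which gives $\av{|\psi_\lambda-\eta|^2}\le1/\lambda$. As $\lambda'\to\lambda$, the functionals $\mathcal J_{\lambda'}$ converge to $\mathcal J_\lambda$ uniformly on bounded sets. Hence the $\psi_{\lambda'}$ form a minimizing sequence for $\mathcal J_\lambda$, and $\av{|\psi_\lambda-\eta|^2}$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to\infty$. It tends to $\infty$ as $\lambda\to0$, because $|\psi_\lambda|^2\ge1/\lambda$. So it equals $1$ for some $\lambda$, which proves density.

\emph{Step 4: First-order links.} We use the optimal single-user filter of \cite{Kim} and check that the inequality is strict. Let $\eta=(1+\alpha z)/(1+\beta z)$, so that $d=\gamma/\eta$. By the intermediate value theorem there is $x\in(-1,1)$ with $(\alpha-\beta)x<0$ and $\gamma^2x^2=(1-x^2)\eta(x)^2$. Put
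\[
f=\frac{yz}{\gamma(1-xz)},\qquad y=-\frac{(1-x^2)\eta(x)}x,\qquad
\sigma(z)=\frac{(x+\beta)z}{1+\beta z},\qquad\chi=1+(\eta(x)-1)\sigma .
\]
Then $\av{|f|^2}=1$ and $0<\eta(x)<1$. We also have
\[
\eta+\gamma f=\frac{1-z/x}{1-xz}\,\chi(z).
\]
To check this, note that both sides have numerators of degree at most two over $(1-xz)(1+\beta z)$, vanish at $x$, and agree to first order at $0$.

On the closed disc, $\re\sigma$ attains its maximum at $1$ or $-1$, and
\[
1+\sigma(x)-2\sigma(\pm1)=\frac{(1\mp\beta)(1\mp x)^2}{(1\pm\beta)(1+\beta x)}>0.
\]
Hence $\re\chi(z)>(\eta(x)+\chi(x))/2$ on the closed disc. Taking $z=x$ gives $\chi(x)>\eta(x)>0$. Therefore $|\chi(z)|^2>\eta(x)\chi(x)$ on the closed disc.

The only pole of $w=\gamma/(\eta+\gamma f)$ in the closed disc is thus $x$, with residue $-\gamma x(1-x^2)/\chi(x)$. Since $f^*=y/(\gamma(z-x))$, the filter $w-\lambda f^*$ is causal for $\lambda=\gamma^2x^2/(\eta(x)\chi(x))$. Finally, $|w|^2=\gamma^2x^2/|\chi|^2<\lambda$ on $\mathbb T$.
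\end{IEEEproof}

For example, add one echo to the direct paths of the channel of \cite{TY}.

\medskip
{\bf Corollary 2:} Let $0<|\beta|<1$ and $P>0$. Consider two users of power $P$ with
\[
Y_{k,i}=X_{k,i}+\beta X_{k,i-1}+aX_{3-k,i}+Z_{k,i},\qquad k=1,2.
\]
There is $a_0(P,\beta)>0$ such that for $|a|\le a_0$ the largest achievable common rate is
\[
C_{\rm sym}=\max\left\{\av{\log|1+(1+\beta z)f|}:\ \Big\langle\frac{|f|^2(1+a^2|f|^2)}{|1-a^2f^2|^2}\Big\rangle\le P\right\},
\]
where $f$ ranges over the filters for which $\diag(f,f)$ is admissible. One real message point per user suffices.

\begin{IEEEproof}
Rescale to unit power and apply Theorems 2 and 3 with $\mu_1=\mu_2=1$. The fixed point in the proof of Theorem 2 is unique in its ball, so $F_1=F_2$ by symmetry. At $a=0$, the function $\phi_k$ has exactly one zero in the disc, by Step 4 above. This persists for small $a$ by Rouch\'e's theorem.
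\end{IEEEproof}

\section{The Memoryless Symmetric Channel}

We now turn to $Y_1=X_1+aX_2+Z_1$ and $Y_2=X_2+aX_1+Z_2$, with power $P$ per user. The converse combines dependence balance \cite{HW}, \cite{GK} with an entropy power step like that of \cite{OL}. We use two standard facts, in which $\xi$ has finite second moment and the Gaussian noise is independent of $(\xi,U)$.
\begin{itemize}
\item The conditional entropy power inequality: for scalar $\xi$ and Gaussian $Z'$, $e^{2h(\xi+Z'|U)}\ge e^{2h(\xi|U)}+e^{2h(Z')}$.
\item The I-MMSE identity \cite{GSV}: for a vector $\xi$ and standard Gaussian $Z$,
\[
I(\xi;\xi+Z|U)=\frac12\int_0^1\E\big|\xi-\E[\xi\,|\,U,\sqrt t\,\xi+Z]\big|^2dt .
\]
\end{itemize}

{\bf Theorem 4:} For every fixed $P>0$, as $a\to0$,
\begin{equation}\label{white}
C_{\rm sym}=\frac12\log(1+P)+\frac{a^2P^2(2-P)}{2(1+P)(2+P)}+O(|a|^3).
\end{equation}

\begin{IEEEproof}
Changing the signs of $X_2$ and $Y_2$, we may assume $a>0$. Implied constants depend only on $P$.

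\emph{Achievability.} For $P'>0$ let $x=(1+P')^{-1/2}$ and $y=x-1/x$. Take $F_1(z)=yz/(1-xz)$ and $F_2(z)=F_1(-z)$. After the start this is the recursion
\[
X_{k,i+1}=\pm\big(X_{k,i}-(1-x^2)Y_{k,i}\big)/x,
\]
with opposite signs for the two users. It has the form used in \cite{Kr02}, \cite{TY}. Since $1+F_1=(1-z/x)/(1-xz)$, both rates equal $\frac12\log(1+P')$. Both powers equal
\[
\Big\langle\frac{|F_1|^2(1+a^2|F_2|^2)}{|1-a^2F_1F_2|^2}\Big\rangle
=P'+a^2\big(\av{|F_1F_2|^2}+2\av{F_1^2F_2F_1^*}\big)+O(a^4).
\]
Here $\av{|F_1F_2|^2}=y^4/(1-x^4)=P'^3/(P'+2)$, and $\av{F_1^2F_2F_1^*}=(y/x)F_1(x)^2F_2(x)=-P'^2/(P'+2)$. So the power equals $P$ for some
\[
P'=P+a^2P^2(2-P)/(2+P)+O(a^4).
\]
Lemma 1 gives the lower bound in \eqref{white}.

\emph{Converse.} Let $R=C_{\rm sym}$, so that $R\ge\frac12\log(1+P)-O(a^2)$. Take codes achieving $(R,R)$. After appending $o(n)$ silent slots, their powers are at most $P$. Take $n$ so large that all terms from Fano's inequality are at most $a^4$ per symbol.

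Let $i$ be a uniformly random time, and let $U$ consist of $i$ and both outputs before time $i$. Now write $X=(X_1,X_2)^{\sf T}$ and $Y=HX+Z$ for the symbols at time $i$, and $Y^n$ for both output sequences. Here $H$ has diagonal entries $1$ and off-diagonal entries $a$. Put $s=\E[X_1X_2]$.

\emph{Step 1: The rate in terms of $s$.} Giving $\Theta_1$ and $Y_1^n$ to receiver 2 shows that
\[
R\le I\big(X_2;\sqrt{1+a^2}\,X_2+Z_2\,\big|\,\Theta_1,U\big)+O(a^4).
\]
The variable $aX_2+Z_1$ is distributed as a scaled copy of $\sqrt{1+a^2}X_2+Z_2$ plus independent Gaussian noise. The entropy power inequality therefore gives
\[
h(aX_2+Z_1|\Theta_1,U)-h(Z_1)\ge\frac12\log\Big(1+\frac{a^2(e^{2R}-1)}{1+a^2}\Big)-O(a^4)\ge\frac{a^2P}2-O(a^4).
\]
Next, $nR\le h(Y_1^n)-h(Y_1^n|\Theta_1)+nO(a^4)$, and $h(Y_1^n|\Theta_1)\ge n\,h(aX_2+Z_1|\Theta_1,U)$. Since $\E Y_1^2\le1+P+a^2P+2as$, we obtain
\begin{equation}\label{Rs}
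R\le\frac12\log(1+P)+\frac{a^2P+2as}{2(1+P)}-\frac{a^2P}2+O(a^4).
\end{equation}

\emph{Step 2: Estimation errors.} Let $c(t)$ be the mean square error matrix for estimating $X$ from $(U,\sqrt tHX+Z)$. Let $\Sigma$ have diagonal entries $P$ and off-diagonal entries $s$, so that $\E[XX^{\sf T}]\preceq\Sigma$. Linear estimation gives $c(t)\preceq g(t):=\Sigma(I+tH^2\Sigma)^{-1}$. By Fano's inequality and the I-MMSE identity,
\begin{align*}
\log(1+P)-O(a^2)&\le I(X;Y|U)=\frac12\int_0^1\tr(H^2c)\,dt\le\frac12\int_0^1\tr(H^2g)\,dt\\
&=\frac12\log\det(I+H^2\Sigma)=\frac12\log\big((1+P)^2+4as-s^2+O(a^2)\big).
\end{align*}
It follows that $s=O(a)$, and then that $\int_0^1\tr(g-c)\,dt=O(a^2)$. Since $g-c\succeq0$,
\begin{equation}\label{close}
\int_0^1|g_{12}-c_{12}|\,dt=O(a^2).
\end{equation}
The eigenvalues of $g$ along $(1,\pm1)$ are $(P\pm s)/(1+t(1\pm a)^2(P\pm s))$. Hence
\begin{equation}\label{gexp}
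g_{11}=g_{22}=\frac P{1+tP}+O(a^2),\qquad g_{12}=\frac{s-2atP^2}{(1+tP)^2}+O(a^3).
\end{equation}

\emph{Step 3: Dependence balance.} As the messages are independent,
\[
I(\Theta_1,\Theta_2;Y^n)\le I(\Theta_1;Y^n|\Theta_2)+I(\Theta_2;Y^n|\Theta_1).
\]
The chain rule turns this into $I(X;Y|U)\le I(X_1;Y|X_2,U)+I(X_2;Y|X_1,U)$. We apply the I-MMSE identity to all three terms. An estimator of $X_1$ that also knows $X_2$ knows the estimation error of $X_2$. Adding $c_{12}/g_{11}$ times that error to the estimate reduces the mean square error to at most $c_{11}-c_{12}^2/g_{11}$. The same holds with the users exchanged. The terms in $c_{11}$ and $c_{22}$ cancel, and we get
\[
\int_0^1\Big(2ac_{12}+\frac{c_{12}^2}{g_{11}}\Big)dt\le0.
\]
The integrand is convex in $c_{12}$, with slope $O(a)$ at $g_{12}$. By \eqref{close}, the same integral with $g_{12}$ in place of $c_{12}$ is at most $O(a^3)$. By \eqref{gexp}, the new integrand equals
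\[
-\frac1{2P^2}\frac d{dt}\Big(\frac{s-2atP^2}{1+tP}\Big)^2+O(a^3).
\]
Integrating and factoring, we find
\[
\big((P+2)s-2aP^2\big)(s+2aP)\le O(a^3).
\]
If $s>0$, the second factor is at least $2aP$. In all cases, then, $s\le2aP^2/(P+2)+O(a^2)$. Substituting into \eqref{Rs} gives the upper bound in \eqref{white}.
\end{IEEEproof}

\emph{Remark 3:} Without feedback, the symmetric capacity for small $a$ is $\frac12\log(1+P/(1+a^2P))$ \cite{SKC}, \cite{MK}, \cite{AV}. The gain from feedback is therefore $2a^2P^2/((1+P)(2+P))+O(|a|^3)$. With feedback, sufficiently weak interference raises the capacity above its interference-free value if $P<2$, and lowers it if $P>2$. The dividing point $P=2$ is where Kramer's curve meets $a=0$.

\section{Conclusion}

For regular direct links and sufficiently weak cross links, a linear feedback code achieves the exact sum capacity of the $K$-user Gaussian interference channel, and every optimal sequence of codes is asymptotically linear. Regularity holds on an open dense set of links, so on these channels receivers that track only their own messages lose nothing, in line with the suggestion of \cite{TY}. For the memoryless symmetric channel we proved optimality only to second order in the cross gain. Its exact capacity remains open, as does the size of the interference threshold in Theorem 2.

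\end{document}
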